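# A SHARP LOG-SQUARED LOWER BOUND FOR SELF-ADAPTIVE DUAL ASCENT METHODS WITH SCALAR PROXIMAL PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual ascent with a quadratic proximal term, like the related primal-dual and splitting methods, depends on a scalar proximal parameter. We determine what the best rule for choosing the parameters can achieve for quadratic-plus-separable convex objectives under linear equality constraints. Let $\kappa\ge4$ bound a condition number of Dikin–Stewart–Todd type, and count as one iteration any batch of subproblems sharing a proximal parameter. For each $\varepsilon\le\kappa^{-10}$ we construct a strongly convex diagonal quadratic program, of dimension polynomial in $1/\varepsilon$, on which every linear-span method needs $\Omega(\kappa\ln^2(1/\varepsilon)/\ln\kappa)$ iterations to reach normalized KKT residual $\varepsilon$. This holds even if the parameters are chosen with full knowledge of the problem and products with the constraint matrix are free. Hence no rule gives a linear convergence bound depending on $\kappa$ alone. If the curvature lies in $[1/Q,Q]$ with $\kappa^4\le Q\le1/\varepsilon$, the bound becomes $\Omega(\kappa\ln Q\ln(1/\varepsilon)/\ln\kappa)$. Both bounds are attained, up to absolute constants, by an accelerated dual ascent method which is given $\kappa$ and $Q$ and solves $O(\ln\kappa)$ subproblems per iteration.

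**Keywords.** Quadratic optimization with linear constraints, Dual ascent method, Self-adaptive parameters, Lower complexity bounds, Rational approximation.

## 1. Introduction

This paper concerns the convex program

$$\min\{f(w)\mid Aw=b\},\qquad f(w)=\tfrac12w^TMw+\sum_{i=1}^nh_i(w_i),\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has full row rank, $M\succeq0$, and each $h_i$ is closed, proper and convex. Linear terms and constraints such as $w\ge0$ are contained in the $h_i$. The Lagrange function is $L(w,z)=f(w)-z^T(Aw-b)$.

Many methods for (1.1) access the objective through the subproblem

$$S_r(\bar w,z)=\arg\min_w\Big\{L(w,z)+\frac r2\|w-\bar w\|^2\Big\},\tag{1.2}$$

which splits into scalar problems when $M$ is diagonal. The basic example is

$$\begin{cases}z^{k+1}=z^k-\beta_k(Aw^k-b),\\ w^{k+1}=S_r(w^k,z^{k+1}).\end{cases}\tag{1.3}$$

For $r=0$ this is the dual ascent method (DAM). Adding extrapolation leads to the primal-dual method of [5], and alternating (1.2) with projections onto $\{Aw=b\}$ leads to Douglas–Rachford splitting.

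The speed of these methods is sensitive to their parameters. To reduce the need for tuning, Shen et al. [19] choose $\beta_k$ in DAM by a self-adaptive test. Shen, Xu, Liu and Peng [20] combine that test with a logarithmic-quadratic proximal (LQP) term, whose quadratic part is the one in (1.2). They give no rate, and $r$ is still tuned by hand in their experiments. This raises the following question.

*If the step sizes and the proximal parameter were adapted in the best possible way, would the dependence on the objective disappear, leaving a linear rate governed only by the conditioning of the constraints?*

Several results point in this direction. Dual ascent converges linearly under an error bound [11], and so do restarted primal-dual methods on linear programs [2, 9], although the rates depend on more than $A$. If the curvature of $f$ lies in $[1/Q,Q]$, Douglas–Rachford splitting with the best constant parameter contracts by $1-\Theta(1/Q)$ per step [8]. For linear programs, Cole, Hertrich, Tao and Végh [6] obtain a first-order method whose iteration count is polynomial in the dimensions and in a circuit imbalance measure of $A$, and cubic in a logarithm containing the other data and the accuracy.

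The known lower bounds do not answer the question. Those of [12, 15] use matrices whose condition number grows with the number of iterations. That of [18] concerns gradient evaluations, and that of [24] concerns strongly convex-strongly concave saddle problems. To our knowledge, none gives more than one factor $\ln(1/\varepsilon)$ when (1.2) is available and the condition number considered here is fixed.

In this paper we show that the answer is negative, and we find the exact order of the best possible complexity. In the normalized setting of Section 2, let $\kappa\ge4$ bound the condition number, and let $\kappa^4\le Q\le\infty$ and $0<\varepsilon\le\kappa^{-10}$. The worst-case number of iterations of the best method is

$$\Theta\left(\kappa\cdot\frac{\ln\min\{Q,1/\varepsilon\}}{\ln\kappa}\cdot\ln\frac1\varepsilon\right),\tag{1.4}$$

with absolute constants. Here $Q=\infty$ means that neither smoothness nor strong convexity is assumed.

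The main result is the lower bound, Theorem 3.1. For each $\kappa,Q,\varepsilon$, one explicit quadratic program defeats all rules at once. The theorem also identifies the obstruction: this program has no single good proximal parameter, and a fast method must spend many iterations at every scale of $r$. Theorem 4.1 shows that the bound is sharp, including the divisor $\ln\kappa$.

Two restrictions should be kept in mind. First, the lower bound concerns the scalar quadratic term in (1.2). It does not cover coordinatewise metrics, the logarithmic part of the LQP term, or exact minimization of the augmented Lagrange function. Second, an iteration may contain several subproblems with the same $r$. If subproblems are counted one by one, the lower bound remains valid, and our upper bound exceeds it by a factor $O(\ln\kappa)$.

Products of two logarithms are familiar from rational approximation [14] and from the Zolotarev–Wachspress parameters of alternating direction iterations with commuting matrices [23]. Our proof uses a classical extremal function from this circle of ideas. The new ingredient is a family of noncommuting $2\times2$ blocks on which an iteration makes progress only of order $1/\kappa$, and essentially only near the scale of its parameter.

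Section 2 defines the problems and the methods and proves an inequality for rational functions. Section 3 establishes the lower bound. Section 4 presents and analyzes a method attaining it. Section 5 concludes the paper.

## 2. Preliminaries

### 2.1. The class of problems

Write $t=(w,z)$ and

$$F(t)=\big(\partial f(w)-A^Tz,\ Aw-b\big).$$

The operator $F$ is maximal monotone, and its zeros are the saddle points of $L$. Its graph is closed, and $F+H$ is onto for every positive definite $H$ by Minty's theorem; see [17]. We call $t$ an *$\varepsilon$-solution* if $F(t)$ contains a vector of norm at most $\varepsilon$.

Define

$$\chi(A,M)=\sup\big\{\|WA^T(AWA^T)^{-1}\|:\ W=(M+D)^{-1},\ D\text{ positive diagonal}\big\}.\tag{2.1}$$

For $M=0$ this is the Dikin–Stewart–Todd number $\chi_A$. It is known [7, 21, 22] that

$$\chi_A=\max\{\|A_B^{-1}\|:\ A_B\text{ a nonsingular }m\times m\text{ submatrix of }A\}.\tag{2.2}$$

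Clearly $\chi(A,M)\le\chi_A$ for diagonal $M$. For positive definite $M$ we have $\chi(A,M)\le\sqrt{\operatorname{cond}M}\,\chi_A$. Indeed, the matrix in (2.1) maps $g$ to the minimizer $x$ of $x^T(M+D)x$ subject to $Ax=g$. If $x_0$ minimizes $x^TDx$ under the same constraint, then $x^TMx\le x_0^TMx_0$ and $\|x_0\|\le\chi_A\|g\|$.

**Definition 1.** The class $\mathcal P(\kappa,Q)$ consists of the problems (1.1), of any dimension, that satisfy $\|A\|\le1$ and $\chi(A,M)\le\kappa$ and have a saddle point of norm at most $1$. If $Q<\infty$, we also require $f$ to be $1/Q$-strongly convex with $Q$-Lipschitz gradient.

### 2.2. The class of methods

We allow $r=0$ in (1.2) and put $S_\infty(\bar w,z)=\nabla f(\bar w)$, whenever these are defined. Call a pair of subspaces $\mathcal W\subseteq\mathbb R^n$, $\mathcal Z\subseteq\mathbb R^m$ *closed* if $b\in\mathcal Z$, $A\mathcal W\subseteq\mathcal Z$ and $A^T\mathcal Z\subseteq\mathcal W$.

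**Definition 2.** Let $(\mathcal W_0,\mathcal Z_0)$ be the smallest closed pair. Given $r_1,r_2,\ldots\in[0,\infty]$, let $(\mathcal W_k,\mathcal Z_k)$ be the smallest closed pair that contains $(\mathcal W_{k-1},\mathcal Z_{k-1})$ and satisfies

$$S_{r_k}(\bar w,z)\in\mathcal W_k\quad\text{for all }\bar w\in\mathcal W_{k-1},\ z\in\mathcal Z_{k-1}.$$

A *linear-span method with $N$ iterations* chooses $r_1,\ldots,r_N$ and returns a point of $\mathcal W_N\times\mathcal Z_N$. These choices may depend on the problem in any way.

This includes (1.3) with arbitrary step sizes and varying $r$, as well as line searches, extrapolation, averaging, restarts, and Krylov or Anderson acceleration. Projections onto $\{Aw=b\}$ are free, since $(AA^T)^{-1}$ is a polynomial in $AA^T$.

### 2.3. An inequality for rational functions

The next lemma is a discrete form of the extremal property of Chebyshev–Markov rational functions; see [4].

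**Lemma 1.** Let $0<v_0<v_1$ and $\varrho_1,\ldots,\varrho_N\in(0,\infty]$. Let $\Pi(v)$ be the product of the factors $v+\varrho_k$ with $\varrho_k<\infty$, and put

$$\gamma=\sqrt{\frac{v_0}{v_1}},\qquad \alpha_k=\sqrt{\frac{v_0+\varrho_k}{v_1+\varrho_k}}\in(\gamma,1],$$

where $\alpha_k=1$ if $\varrho_k=\infty$. For a positive integer $\ell\ge3N/(2\gamma)$, let

$$\mathcal V=\Big\{v_0\cos^2\frac{j\pi}{2\ell}+v_1\sin^2\frac{j\pi}{2\ell}:\ j=0,\ldots,\ell\Big\}.\tag{2.3}$$

If $\Phi=P/\Pi$, where $P$ is a real polynomial of degree at most $N$, and $\Phi(0)=1$, then

$$\max_{v\in\mathcal V}|\Phi(v)|\ge\frac12\prod_{k=1}^N\frac{\alpha_k-\gamma}{\alpha_k+\gamma}.$$

*Proof.* Write $v=v_0\cos^2\theta+v_1\sin^2\theta$, so that $\cos^2\theta$ and $\sin^2\theta$ are affine in $v$. Set

$$C(v)=\frac{\prod_k(\alpha_k\cos\theta+\mathrm i\sin\theta)^2+\prod_k(\alpha_k\cos\theta-\mathrm i\sin\theta)^2}{2\prod_k(\alpha_k^2\cos^2\theta+\sin^2\theta)}.$$

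The numerator is a real form of degree $2N$ in $(\cos\theta,\sin\theta)$ which is even in $\sin\theta$. It is therefore a polynomial of degree at most $N$ in $v$. The denominator is a nonzero multiple of $\Pi(v)$. At $v=0$ we have $\tan^2\theta=-\gamma^2$, so

$$0<C(0)=\tfrac12(\Theta_0+\Theta_0^{-1})\le\Theta_0,\qquad \Theta_0=\prod_k\frac{\alpha_k+\gamma}{\alpha_k-\gamma}.$$

For $\theta\in[0,\pi/2]$ we have $C=\cos\phi$, where $\phi(\theta)=2\sum_k\arg(\alpha_k\cos\theta+\mathrm i\sin\theta)$ increases from $0$ to $N\pi$. Moreover,

$$\phi'(\theta)=\sum_k\frac{2\alpha_k}{\alpha_k^2\cos^2\theta+\sin^2\theta}\le\frac{2N}\gamma.$$

Every such $\theta$ is within $\pi/(4\ell)$ of a grid angle. Hence there are $N+1$ increasing points of $\mathcal V$ at which $\phi$ is within $\pi/3$ of $0,\pi,\ldots,N\pi$. At these points $C$ alternates in sign and $|C|\ge1/2$.

Suppose that $C(0)\max_{\mathcal V}|\Phi|<1/2$. Then $C-C(0)\Phi$ is nonzero and alternates in sign at the same points. It has $N$ zeros in $(v_0,v_1)$ and another at $0$, although its numerator has degree at most $N$. This is impossible. □

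## 3. A Lower Bound for All Self-Adaptive Rules

Throughout this section we assume

$$\kappa\ge4,\qquad\kappa^4\le Q\le\infty,\qquad0<\varepsilon\le\kappa^{-10},\tag{3.1}$$

and put

$$K=\kappa/2,\qquad\Gamma=\varepsilon^{-1/10},\qquad\Lambda=\min\{Q^{1/4},\Gamma\}.$$

Thus $K\ge2$ and $\kappa\le\Lambda\le\Gamma$.

### 3.1. The test problem

Let $v_0=2/K$ and $v_1=K\Lambda^2/2$. For $v\in[v_0,v_1]$ define

$$c(v)=v^2+Kv-1\ge1,\qquad D(v)=\begin{pmatrix}v+K&\sqrt{c(v)}\\ \sqrt{c(v)}&v\end{pmatrix}.$$

This family is chosen so that $\det D(v)=1$. As a result, $\det(\tau D(v)+rI)$ is affine in $v$, and its zero moves to $-\infty$ both as $r/\tau\to0$ and as $r/\tau\to\infty$.

Let $\mathcal V$ be the grid (2.3) with $\ell=\lceil\Gamma^5/16\rceil$. Define the set of scales

$$\mathcal T=\{1,K^{-1},\ldots,K^{-(J-1)}\}\subset[1/\Lambda,1],\qquad J=1+\lfloor\log_K\Lambda\rfloor\le\Lambda.$$

Put $m=J(\ell+1)\le\Gamma^6/8$ and $b_0=1/(K\sqrt m)\ge4\Gamma^{-4}$. The test problem has one block $w^{\tau,v}\in\mathbb R^2$ for each $(\tau,v)\in\mathcal T\times\mathcal V$:

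$$\min\Big\{\sum_{\tau,v}\frac\tau2(w^{\tau,v})^TD(v)\,w^{\tau,v}\ \Big|\ w_1^{\tau,v}=b_0\text{ for all }\tau,v\Big\}.\tag{3.2}$$

**Lemma 2.** After an orthogonal change of variables in each block, (3.2) is a problem in $\mathcal P(\kappa,Q)$ with $M$ positive diagonal, all $h_i=0$, and $AA^T=I$.

*Proof.* Diagonalize each $D(v)$. Its constraint row becomes a unit vector $(a_1,a_2)$. The eigenvalues of $D(v)$ differ by $\sqrt{K^2+4c}$, so its off-diagonal entry satisfies $\sqrt c=|a_1a_2|\sqrt{K^2+4c}$. Therefore

$$\min\{a_1^2,a_2^2\}\ge a_1^2a_2^2=\frac c{K^2+4c}\ge\frac1{K^2+4}\ge\frac1{\kappa^2}.$$

A nonsingular $m\times m$ submatrix of $A$ takes one column from each block. Thus (2.2) gives $\chi(A,M)\le\chi_A\le\kappa$.

The matrix $D(v)$ has determinant $1$ and positive trace at most $K(\Lambda^2+1)\le\Lambda^3$. Hence the eigenvalues of $\tau D(v)$ lie in $[\Lambda^{-4},\Lambda^3]\subseteq[1/Q,Q]$.

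In the original coordinates, the solution of a block is $b_0(1,-\sqrt c/v)$ and its multiplier is $b_0\tau/v$. Their joint squared norm is at most $b_0^2(2+K/v)\le b_0^2K^2=1/m$. So the saddle point has norm at most $1$. □

Definition 2 and the notion of an $\varepsilon$-solution are invariant under orthogonal changes of variables. We may therefore keep the coordinates of (3.2).

### 3.2. The number of iterations

**Lemma 3.** Fix $\tau\in\mathcal T$ and $r_1,\ldots,r_N\in[0,\infty]$. Put

$$\varrho_k=\frac12\Big(K+\frac{r_k}\tau+\frac\tau{r_k}\Big),$$

with $\varrho_k=\infty$ if $r_k\in\{0,\infty\}$. Let $\Pi_k(v)$ be the product of the factors $v+\varrho_j$ with $j\le k$ and $\varrho_j<\infty$. For every $(w,z)\in\mathcal W_k\times\mathcal Z_k$ there are polynomials $P_1,P_2,P_3$ of degrees at most $k,k-1,k$ such that

$$w^{\tau,v}=\frac{\big(P_1(v),\ \sqrt{c(v)}\,P_2(v)\big)}{\Pi_k(v)},\qquad z^{\tau,v}=\frac{P_3(v)}{\Pi_k(v)}\qquad(v\in\mathcal V).\tag{3.3}$$

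Here $P_2=0$ when $k=0$.

*Proof.* For each $k$, the vectors satisfying (3.3) form a closed pair of subspaces, and these pairs increase with $k$. This proves the case $k=0$. For the induction step it suffices to examine $S_{r_k}$.

For $r<\infty$ we have $S_r(\bar w,z)=(M+rI)^{-1}(r\bar w+A^Tz)$, and $S_\infty(\bar w,z)=M\bar w$. Also,

$$\det(\tau D(v)+rI)=\tau^2+r^2+r\tau(2v+K).$$

For $r=r_k\in(0,\infty)$ this equals $2r_k\tau(v+\varrho_k)$, and for $r=0$ it is constant. In all cases, the matrix applied to the block $(\tau,v)$ therefore has the form

$$\frac{\Pi_{k-1}(v)}{\Pi_k(v)}\begin{pmatrix}l_1(v)&a\sqrt{c(v)}\\ a\sqrt{c(v)}&l_2(v)\end{pmatrix},$$

where $l_1,l_2$ are affine and $a$ is constant. It replaces $(P_1,P_2)$ by $(l_1P_1+acP_2,\ aP_1+l_2P_2)$. Since $\deg c=2$, both degree bounds increase by one. □

Define

$$\psi(x)=\Big(1+\frac{x+1/x}K\Big)^{-1/2},\qquad\psi(0)=\psi(\infty)=0.$$

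This function is of order one on $[1/\kappa,\kappa]$ and decays like a power outside that interval.

**Theorem 3.1.** Assume (3.1). Suppose that a linear-span method with parameters $r_1,\ldots,r_N$ returns an $\varepsilon$-solution of (3.2). Then

$$\sum_{k=1}^N\Big(\psi\Big(\frac{r_k}\tau\Big)+\frac1\Lambda\Big)\ge\frac\kappa{24}\ln\frac1\varepsilon\qquad\text{for every }\tau\in\mathcal T.\tag{3.4}$$

Consequently,

$$N\ge\frac\kappa{2400}\cdot\frac{\ln\min\{Q,1/\varepsilon\}}{\ln\kappa}\cdot\ln\frac1\varepsilon.\tag{3.5}$$

*Proof.* Inequality (3.4) is trivial if $N\ge\kappa\Lambda\ln(1/\varepsilon)/24$, so assume the opposite. Since $\ln(1/\varepsilon)=10\ln\Gamma\le4\Gamma$, we then have $N\le\Gamma^3/6$. In Lemma 1 we have $\gamma=2/(K\Lambda)$, so $3N/(2\gamma)\le\Gamma^5/16\le\ell$ as required.

Fix $\tau$, write the output $(w,z)$ as in (3.3), and set

$$\Phi(v)=1+\frac{vP_2(v)}{b_0\Pi_N(v)}.$$

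Then $\Phi(0)=1$, and $\Pi_N\Phi$ is a polynomial of degree at most $N$. In the block $(\tau,v)$, two entries of the residual $F(w,z)$ are

$$g=w_1^{\tau,v}-b_0,\qquad p=\tau\sqrt{c(v)}\Big(w_1^{\tau,v}+\frac{vP_2(v)}{\Pi_N(v)}\Big).$$

Thus $b_0\Phi(v)=p/(\tau\sqrt{c(v)})-g$. Since $|p|,|g|\le\varepsilon$,

$$\max_{\mathcal V}|\Phi|\le\frac{(\Lambda+1)\varepsilon}{b_0}\le\frac12\Gamma^5\varepsilon=\frac12\sqrt\varepsilon.$$

Lemma 1 now gives

$$\sum_{k=1}^N\ln\frac{1+\gamma/\alpha_k}{1-\gamma/\alpha_k}\ge\frac12\ln\frac1\varepsilon.\tag{3.6}$$

Next,

$$\Big(\frac\gamma{\alpha_k}\Big)^2\le\frac{v_0}{\varrho_k}+\frac{v_0}{v_1}=\frac4{K^2}\Big(\psi^2\Big(\frac{r_k}\tau\Big)+\frac1{\Lambda^2}\Big).$$

We have $v_0/\varrho_k\le4/(K(K+2))\le1/2$ and $v_0/v_1\le1/16$, so $\gamma/\alpha_k\le3/4$. On $[0,3/4]$, convexity gives $\ln\frac{1+x}{1-x}\le3x$. Hence the $k$th term in (3.6) is at most $\frac{12}\kappa(\psi(r_k/\tau)+1/\Lambda)$. This proves (3.4).

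It remains to sum over the scales. Fix $r\in(0,\infty)$. The numbers $\log_K(r/\tau)$, $\tau\in\mathcal T$, are spaced one apart. For each integer $j\ge0$, at most two of them have absolute value in $[j,j+1)$, and for those $\psi(r/\tau)\le\min\{1,K^{(1-j)/2}\}$. Therefore

$$\sum_{\tau\in\mathcal T}\psi(r/\tau)\le2\Big(1+\frac1{1-2^{-1/2}}\Big)<9.$$

The sum vanishes for $r\in\{0,\infty\}$. Adding the $J$ inequalities (3.4) and using $J\le\Lambda$, we obtain $10N\ge J\kappa\ln(1/\varepsilon)/24$. Finally,

$$J\ge\frac{\ln\Lambda}{\ln K}\ge\frac{\ln\min\{Q,1/\varepsilon\}}{10\ln\kappa},$$

which gives (3.5). □

**Remark 3.1.** Take $Q=\infty$ and $\kappa=4$. Then (3.5) is of order $\ln^2(1/\varepsilon)$. Hence no linear-span method has a residual bound $Cq^N$ with $C$ and $q<1$ depending only on $\kappa$. This is so even for strongly convex diagonal quadratic objectives without inequality constraints.

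Inequality (3.4) also shows the cost of using only a few values of $r$.

**Corollary 3.1.** In Theorem 3.1, suppose that the $r_k$ take at most $s\ge1$ distinct values in $(0,\infty)$. Then

$$N\ge\frac1{48}\,\kappa^{1/4}\Lambda^{1/(4s)}\ln\frac1\varepsilon.$$

For $Q=\infty$, the factor $\Lambda^{1/(4s)}$ equals $\varepsilon^{-1/(40s)}$.

*Proof.* Put $d=(J/s-1)/2$. Some $\tau\in\mathcal T$ satisfies $|\log_K(r_k/\tau)|\ge d$ for all $k$. This is trivial if $d\le0$. Otherwise it holds because an open interval of length $2d$ contains fewer than $J/s$ integers. For this $\tau$,

$$\psi(r_k/\tau)\le K^{(1-d)/2}\le\kappa^{3/4}\Lambda^{-1/(4s)}.$$

The right side also bounds $1/\Lambda$. Now apply (3.4). □

The span assumption can be removed by the rotation argument of [12, 15], provided that the coordinates in which $f$ separates are hidden.

**Corollary 3.2.** Assume (3.1). Consider a deterministic algorithm that receives $b$ and the dimensions, and evaluates $Aw$, $A^Tz$ and $S_r(\bar w,z)$ at arbitrary arguments. Count a batch of simultaneous evaluations of $S_r$ with the same $r$ as one iteration. Suppose that the total number of evaluations has a bound $n_0$ independent of the dimensions. If the algorithm finds an $\varepsilon$-solution of every problem obtained from $\mathcal P(\kappa,Q)$ by orthogonal changes of $w$ and $z$, then its number of iterations on one such problem satisfies (3.5).

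*Proof.* Append $2n_0+2$ scalar blocks $\min\{x^2/2\mid x=0\}$ to (3.2). Lemma 2 still holds for the enlarged data $(M,A,b)$. Run the algorithm on $(U^TMU,V^TAU,V^Tb)$, where the orthogonal matrices $U,V$ are revised as follows.

Let $\mathcal X$ be the span of the primal arguments and answers seen so far. Let $\mathcal Y$ be the span of the dual ones and the right-hand side. Changing $U$ on $\mathcal X^\perp$ or $V$ on $\mathcal Y^\perp$ changes nothing that the algorithm has seen. Whenever it submits a primal vector, including its output, revise $U$ so that the component of that vector in $\mathcal X^\perp$ is mapped into the appended coordinates. This is possible because their number exceeds $\dim\mathcal X$. Treat dual vectors in the same way.

By induction, after $k$ iterations the components of $U\mathcal X$ and $V\mathcal Y$ in the blocks of (3.2) lie in $\mathcal W_k$ and $\mathcal Z_k$. The same holds for the output, whose restriction to these blocks is an $\varepsilon$-solution. Theorem 3.1 applies. □

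## 4. A Dual Ascent Method Attaining the Lower Bound

In this section we consider any problem (1.1) with $\|A\|\le1$, $\chi(A,M)\le\kappa$ and a saddle point $t^*$, where $\kappa\ge4$. For a weight $\omega>0$ put

$$H=\begin{pmatrix}\omega I&0\\0&\omega^{-1}I\end{pmatrix},\qquad\|t\|_H^2=t^THt.$$

The method treats many geometrically spaced weights. To attain (3.5), a single value of $r$ must serve about $\ln\kappa$ of them. We achieve this by varying how often the proximal center is updated.

### 4.1. Accelerated dual ascent with a shared proximal parameter

Step 1 below is the accelerated gradient method in the form of [3], applied to a smoothed dual function as in [13].

> **Algorithm 1: Accelerated dual ascent with proximal regularization.**
>
> **Step 0.** Given $\bar t=(\bar w,\bar z)$, $\omega>0$, $\lambda\ge2$ and an integer $\rho\in[1,\lambda/2]$, put
> $$r=\omega/\rho,\quad\sigma=\omega/\lambda,\quad\nu=1/(\omega\lambda),\quad B=(\rho+1)\omega/8,\quad(w,z)=\bar t.$$
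>
> **Step 1.** Put $w^c=w+(\rho/\lambda)(\bar w-w)$ and $x^0=u^0=z$. For $i=1,\ldots,\rho$, with $\beta_i=ir/4$, compute
> $$\begin{cases}y^i=\frac{i-1}{i+1}x^{i-1}+\frac2{i+1}u^{i-1},\\[2pt] u^i=u^{i-1}-\beta_i\big[AS_r(w^c,y^i)-b+\nu(y^i-\bar z)\big],\\[2pt] x^i=\frac{i-1}{i+1}x^{i-1}+\frac2{i+1}u^i.\end{cases}$$
>
> **Step 2.** Put $w^+=S_r(w^c,x^\rho)$ and $z^+=(u^\rho+\nu Bx^\rho)/(1+\nu B)$.
>
> **Step 3.** Replace $(w,z)$ by $(w^+,z^+)$. Return it after $\lceil90\lambda/\rho\rceil$ passes; otherwise go to Step 1.

Let $\hat t=(\hat w,\hat z)$ be the unique saddle point of

$$\tilde L(w,z)=L(w,z)+\frac\sigma2\|w-\bar w\|^2-\frac\nu2\|z-\bar z\|^2.$$

It is characterized by

$$\hat\xi:=H(\bar t-\hat t)/\lambda\in F(\hat t).\tag{4.1}$$

**Lemma 4.** Algorithm 1 solves at most $181\lambda$ subproblems, all with parameter $r$, and its output $t$ satisfies

$$\|t-\hat t\|_H\le\frac1{36}\|\bar t-\hat t\|_H=\frac\lambda{36}\|\hat\xi\|_{H^{-1}}.\tag{4.2}$$

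Moreover, whenever $\xi'\in F(t')$,

$$\|\hat\xi\|_{H^{-1}}^2\le\|\xi'\|_{H^{-1}}^2+\lambda^{-2}\|\bar t-t'\|_H^2.\tag{4.3}$$

*Proof.* The number of subproblems is $(\rho+1)\lceil90\lambda/\rho\rceil\le180\lambda+2\rho\le181\lambda$.

Consider a pass starting at $(w,z)$, and let

$$G(y)=\min_{w'}\Big\{\tilde L(w',y)+\frac{r-\sigma}2\|w'-w\|^2\Big\}.$$

The minimizer is $S_r(w^c,y)$. The function $G$ is concave, its gradient has Lipschitz constant at most $1/r+\nu\le2/r$, and $u^i=u^{i-1}+\beta_i\nabla G(y^i)$.

Let $l_i\ge G$ be the linearization of $G$ at $y^i$. Put $B_i=i(i+1)r/8$, so that $B_i=B_{i-1}+\beta_i$, $B_\rho=B$ and $\beta_i^2\le rB_i/2$. Since $x^i-y^i=(\beta_i/B_i)(u^i-u^{i-1})$,

$$\begin{aligned}B_iG(x^i)&\ge B_il_i(x^i)-\tfrac12\|u^i-u^{i-1}\|^2\\
&\ge B_{i-1}G(x^{i-1})+\beta_il_i(u^i)-\tfrac12\|u^i-u^{i-1}\|^2\\
&=B_{i-1}G(x^{i-1})+\beta_il_i(\hat z)+\tfrac12\|u^i-\hat z\|^2-\tfrac12\|u^{i-1}-\hat z\|^2.\end{aligned}$$

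We have $l_i(\hat z)\ge G(\hat z)\ge\tilde L(\hat t)$. Summation gives

$$G(x^\rho)\ge\tilde L(\hat t)+\frac1{2B}\big(\|u^\rho-\hat z\|^2-\|z-\hat z\|^2\big).$$

The problem defining $G(x^\rho)$ is $r$-strongly convex. Comparing its minimizer $w^+$ with $\hat w$ gives

$$G(x^\rho)+\frac r2\|w^+-\hat w\|^2\le\tilde L(\hat t)-\frac\nu2\|x^\rho-\hat z\|^2+\frac{r-\sigma}2\|w-\hat w\|^2.$$

Put $\mathcal E(w,z)=(r-\sigma)\|w-\hat w\|^2+B^{-1}\|z-\hat z\|^2$. The last two inequalities and convexity of the squared norm yield

$$\mathcal E(w,z)\ge r\|w^+-\hat w\|^2+\frac{1+\nu B}B\|z^+-\hat z\|^2\ge\Big(1+\frac\rho{8\lambda}\Big)\mathcal E(w^+,z^+).$$

Since $\ln(1+\rho/(8\lambda))\ge\rho/(9\lambda)$, all passes together reduce $\mathcal E$ by a factor of at least $e^{10}$. Also $\frac12\|t-\hat t\|_H^2\le\rho\,\mathcal E(t)\le8\|t-\hat t\|_H^2$ for every $t$. As $16e^{-10}<36^{-2}$, this proves (4.2).

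By (4.1), $\hat t=\bar t-\lambda H^{-1}\hat\xi$. Monotonicity of $F$ therefore gives

$$2(\hat\xi-\xi')^TH^{-1}\hat\xi\le\frac2\lambda(\hat\xi-\xi')^T(\bar t-t')\le\|\hat\xi-\xi'\|_{H^{-1}}^2+\lambda^{-2}\|\bar t-t'\|_H^2.$$

The left side equals $\|\hat\xi\|_{H^{-1}}^2-\|\xi'\|_{H^{-1}}^2+\|\hat\xi-\xi'\|_{H^{-1}}^2$. This proves (4.3). □

### 4.2. Combining the weights

The next lemma lets us take the primal variable from one run and the multiplier from another. It is a proximity statement in the spirit of [6, 10].

**Lemma 5.** Suppose that $(p_j,g_j)\in F(w_j,z_j)$ for $j=1,2$. Then there is $t'=(w',z')$ with

$$(p_1,g_2)\in F(t'),\qquad\|w'-w_1\|\le\kappa\|g_1-g_2\|,\qquad\|z'-z_2\|\le\kappa\|p_1-p_2\|.$$

*Proof.* Let $\delta>0$. Suppose that $x,y,d$ are vectors for which $s=A^Ty+d-Mx$ satisfies $s_ix_i\ge0$ for all $i$. We claim:

(a) if $d=-\delta x$, then $\|x\|\le\kappa\|Ax\|$;

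(b) if $Ax=-\delta y$, then $\|y\|\le\kappa\|d\|$.

Choose $x^k\to x$ and $s^k\to s$ with $s_i^kx_i^k>0$, and put $D_k=\operatorname{diag}(s_i^k/x_i^k)$. Then $(M+D_k)x^k=A^Ty+d^k$ with $d^k\to d$.

For (a), put $W_k=(M+D_k+\delta I)^{-1}$. Since $\|W_k\|\le1/\delta$,

$$\tilde x^k:=W_kA^Ty=x^k-W_k(d^k+\delta x^k)\to x.$$

By (2.1), $\|\tilde x^k\|\le\kappa\|A\tilde x^k\|$, and (a) follows.

For (b), put $W_k=(M+D_k)^{-1}$ and $\Sigma_k=AW_kA^T$. Then

$$(\Sigma_k+\delta I)y=A(x^k-x)-AW_kd^k.$$

We have $\|(\Sigma_k+\delta I)^{-1}\|\le1/\delta$ and $\|(\Sigma_k+\delta I)^{-1}AW_k\|\le\|\Sigma_k^{-1}AW_k\|\le\kappa$. Letting $k\to\infty$ proves (b).

By Minty's theorem, there is $(w,z)$ with

$$\big(p_1-\delta(w-w_1),\ g_2-\delta(z-z_2)\big)\in F(w,z).$$

Each $\partial h_i$ is monotone. Hence (a) applies to $(x,y)=(w-w_1,z-z_1)$, and (b) applies to $(x,y)=(w-w_2,z-z_2)$ with $d=p_1-p_2-\delta(w-w_1)$. We obtain

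$$\|w-w_1\|\le\kappa\|g_1-g_2\|+\kappa\delta\|z-z_2\|,\qquad\|z-z_2\|\le\kappa\|p_1-p_2\|+\kappa\delta\|w-w_1\|.$$

Thus $(w,z)$ stays bounded as $\delta\to0$. Since the graph of $F$ is closed, any limit point has the required properties. □

Algorithm 2 arranges the runs in a table. Scaling two quantities is reminiscent of double scaling for network flows [1], and communicating runs with geometrically spaced parameters appear in the restart scheme of [16].

> **Algorithm 2: Dual ascent over all scales for (1.1).**
>
> **Step 0.** Given $t^0$, $\kappa$ and $\varepsilon\in(0,1)$, put
> $$\lambda=36\kappa,\qquad T=\lceil\log_4(6\kappa/\varepsilon)\rceil,\qquad h=1+\lfloor\log_{16}(18\kappa)\rfloor.$$
> Set $t_{i,0}=t_{0,j}=t^0$ for $1\le i,j\le T$.
>
> **Step 1.** For $1\le i,j\le T$, in increasing order of $i+j$, let $t_{i,j}=(w_{i,j},z_{i,j})$ be the output of Algorithm 1 with
> $$\bar t=(w_{i,j-1},z_{i-1,j}),\qquad\omega=16^{j-i},\qquad\rho=16^{(j-i)\bmod h}.$$
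> Here the remainder lies in $\{0,\ldots,h-1\}$. Runs with the same $i+j$ and the same $r=16^{h\lfloor(j-i)/h\rfloor}$ are executed simultaneously.
>
> **Step 2.** Return $\big(S_1(w_{T,T},z_{T,T}),\ z_{T,T}\big)$.

The choice of $h$ ensures that $\rho\le16^{h-1}\le\lambda/2$.

**Lemma 6.** Let $R=\|t^0-t^*\|$. Algorithm 2 returns an $\varepsilon R$-solution. It uses at most $724\lambda T\lceil T/h\rceil$ iterations, each containing at most $h$ subproblems.

*Proof.* For the run $(i,j)$, let $H,\hat t,\hat\xi$ be as in (4.1). We prove by induction on $i+j$ that

$$\|\hat\xi\|_{H^{-1}}\le2^{-i-j}R,\qquad\|t_{i,j}-\hat t\|_H\le\kappa2^{-i-j}R.\tag{4.4}$$

Put $E=2^{1-i-j}R$ and $s=\sqrt\omega=4^{j-i}$. Let $(p_1,g_1)\in F(\hat w_1,\hat z_1)$ and $(p_2,g_2)\in F(\hat w_2,\hat z_2)$ be the pairs (4.1) of the runs $(i,j-1)$ and $(i-1,j)$. If a predecessor has a zero index, use $0\in F(t^*)$ instead. We have

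$$\begin{aligned}\|p_1\|&\le sE/4,&\quad\|g_1\|&\le4E/s,&\quad\|\bar w-\hat w_1\|&\le4\kappa E/s,\\
\|p_2\|&\le4sE,&\|g_2\|&\le E/(4s),&\|\bar z-\hat z_2\|&\le4\kappa sE.\end{aligned}$$

For a predecessor with positive indices, this is the induction hypothesis, because the two weights are $\omega/16$ and $16\omega$. If $j=1$, the first line holds because $4\kappa E/s=\kappa2^iR\ge R$. If $i=1$, the second holds because $4\kappa sE=\kappa2^jR\ge R$.

Lemma 5 gives $t'$ with $\xi'=(p_1,g_2)\in F(t')$ and

$$s\|\bar w-w'\|\le9\kappa E,\qquad s^{-1}\|\bar z-z'\|\le9\kappa E,\qquad\|\xi'\|_{H^{-1}}^2\le E^2/8.$$

By (4.3),

$$\|\hat\xi\|_{H^{-1}}^2\le\frac{E^2}8+\frac{162\kappa^2E^2}{(36\kappa)^2}=\frac{E^2}4.$$

Together with (4.2), this proves (4.4).

For the last run, $H=I$. Write $(w,z)=t_{T,T}$, $\hat\xi=(\hat p,\hat g)$, $\eta=4^{-T}R$ and $w^+=S_1(w,z)$. Then

$$w^+=\operatorname{prox}_f(w+A^Tz),\qquad\hat w=\operatorname{prox}_f(\hat w+A^T\hat z+\hat p).$$

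Nonexpansiveness and (4.4) give $\|w^+-\hat w\|\le3\kappa\eta$. Hence both components of $(w-w^+,Aw^+-b)\in F(w^+,z)$ have norm at most $4\kappa\eta$. The residual is at most $6\kappa\eta\le\varepsilon R$.

There are $2T-1$ values of $i+j$. For each, at most $2\lceil T/h\rceil$ values of $r$ occur, and at most $h$ runs share a value. By Lemma 4, each such group takes at most $181\lambda$ iterations. Step 2 takes one more. □

**Theorem 4.1.** Assume (3.1). There is a linear-span method, depending only on $\kappa,Q,\varepsilon$, that finds an $\varepsilon$-solution of every problem in $\mathcal P(\kappa,Q)$ in

$$O\left(\kappa\cdot\frac{\ln\min\{Q,1/\varepsilon\}}{\ln\kappa}\cdot\ln\frac1\varepsilon\right)$$

iterations. Each iteration uses $O(\ln\kappa)$ subproblems and $O(\ln\kappa)$ products with $A$ and $A^T$. Consequently, the optimal worst-case number of iterations on $\mathcal P(\kappa,Q)$ has the order (1.4).

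*Proof.* Started at $t^0=0$, Algorithm 2 is a linear-span method. By Lemma 6, it uses $O(\kappa\ln^2(1/\varepsilon)/\ln\kappa)$ iterations whenever $\varepsilon\le1/\kappa$. This settles the case $Q\ge1/\varepsilon$.

Now let $Q<1/\varepsilon$. Let $\xi\in F(t)$, and write $\Delta t=(\Delta w,\Delta z)=t-t^*$. Strong convexity gives

$$\|\Delta w\|^2\le Q\,\xi^T\Delta t\le Q\|\xi\|\,\|\Delta t\|.$$

By (2.1), $A$ has a right inverse of norm at most $\kappa$. Thus $\|\Delta z\|\le\kappa\|A^T\Delta z\|\le\kappa(Q\|\Delta w\|+\|\xi\|)$, and

$$\|\Delta t\|\le2\kappa Q\|\Delta w\|+\kappa\|\xi\|\le\tfrac12\|\Delta t\|+(2\kappa^2Q^3+\kappa)\|\xi\|.$$

Since $Q\ge\kappa^4\ge6\kappa^2$, it follows that $\|\Delta t\|\le Q^4\|\xi\|$.

Run Algorithm 2 repeatedly with tolerance $Q^{-5}$, starting each run at the previous output. Each run divides the distance to $t^*$ by at least $Q$ and costs $O(\kappa\ln^2Q/\ln\kappa)$ iterations. After $\lceil\ln(1/\varepsilon)/\ln Q\rceil\le2\ln(1/\varepsilon)/\ln Q$ runs, the output is an $\varepsilon$-solution. The matching lower bound is given by Lemma 2 and Theorem 3.1. □

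**Remark 4.1.** The method commutes with orthogonal changes of $w$ and $z$. It therefore also attains the bound of Corollary 3.2.

## 5. Conclusion

Under (3.1), we have determined the optimal number of iterations for linear-span methods that use one scalar proximal parameter per iteration. Adapting this parameter reduces the dependence on the curvature bound $Q$ to the factor $\ln Q/\ln\kappa$, and no rule can do better. Without a curvature bound, the optimal complexity is of order $\kappa\ln^2(1/\varepsilon)/\ln\kappa$, so linear convergence governed by $\kappa$ alone is impossible. Diagonal quadratic programs are already as hard as the whole class (1.1).

Two questions remain open. One is the factor $\ln\kappa$ between the bounds when subproblems are counted individually. The other is whether coordinatewise proximal terms, such as the LQP term, can do better than scalar ones on this class.
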